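# Discrete Probabilistic Inference without Compounding Errors in Multi-path Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy Reinforcement Learning (MaxEnt RL) can sample from a discrete Gibbs distribution, provided its reward is corrected whenever several trajectories build the same object. Since a tree needs no correction, it is natural to ask what the extra trajectories are good for. We show that they can stop the errors of a policy from compounding. For any sample space of size $N$, we construct an environment with $O(\log N)$ steps and $\mathrm{polylog}\,N$ actions in which, for every energy, any policy whose log-probabilities are within $\varepsilon$ of optimal samples within total variation $25\varepsilon$ of the target. We then determine, up to constant factors, the smallest possible amplification of errors for a given horizon and number of actions. With two actions and a horizon of order $\log N$, it is $\Theta(\sqrt{\log N})$ among trees and $\Theta(\log\log N)$ among all environments.

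## 1 Introduction

A standard way to sample from a large discrete distribution is to build each object through a sequence of decisions made by a learned policy. Every decision is slightly wrong, and the errors accumulate. If each log-probability is off by at most $\varepsilon$, the chain rule bounds the total variation error after $H$ decisions by $O(\varepsilon\sqrt H)$. Autoregressive generation can attain this bound (Rohatgi et al., 2025).

Generative Flow Networks (GFlowNets; Bengio et al., 2021) extend sequential sampling to *multi-path* environments, where an object can be built in many ways. Multiple paths bias MaxEnt RL, and Tiapkin et al. (2024) and Deleu et al. (2024) showed that a correction of the reward removes this bias. All environments then give the same distribution under their optimal policies. Deleu et al. also point out that the environment is usually a design choice. This leaves a question about policies that are only close to optimal: *can a multi-path environment be more tolerant of errors than every tree, and by how much?*

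In this work, we answer this question up to constant factors. We first give an explicit environment, chosen without knowledge of the energy, in which errors do not compound. We then find the optimal trade-off between error amplification, horizon and number of actions. Writing $d=\log N$, bounded amplification is possible exactly when the product of the horizon and the number of actions is at least $d^{1+\Omega(1)}$. For trees, this product must be $N^{\Omega(1)}$. To our knowledge, neither the guarantee for arbitrary targets nor the lower bound over all environments was previously known.

## 2 Sampling with an approximate policy

Let $\mathcal X$ be a set of $N\ge256$ objects, and let $d=\log N$. Logarithms are natural. The target is the Gibbs distribution $P(x)\propto\exp(-\mathcal E(x))$ of an energy $\mathcal E:\mathcal X\to\mathbb R$, into which the temperature is absorbed.

### 2.1 MaxEnt RL with a corrected reward

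We use the setting of Deleu et al. (2024). The states form a finite directed acyclic graph with initial state $s_0$ and terminal state $s_f$. The parents of $s_f$ are the objects, and every state lies on a complete trajectory from $s_0$ to $s_f$. A backward transition probability $P_B$ gives a positive distribution over the parents of each state other than $s_0$ and $s_f$. It induces a distribution $P_B(\tau\mid x)$ over the complete trajectories that generate $x$.

Suppose the rewards along each such trajectory sum to $-\mathcal E(x)+\log P_B(\tau\mid x)$. The optimal MaxEnt RL policy $\pi^*$ weights trajectories by the exponential of their return, so

$$\pi^*(\tau)=P(x)\,P_B(\tau\mid x).\tag{1}$$

Its terminating state distribution is therefore $P$ (Deleu et al., 2024, Theorem 3.1).

**Notations.** An *environment* is a graph together with $P_B$, both fixed before the energy. It is an *$(A,H)$-environment* if every state has at most $A$ children and every complete trajectory has at most $H$ transitions. It is a *tree* if each object has one trajectory. Our bounds depend on $A$ and $H$ through

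$$\Lambda=\log\frac{eAH}{d}.$$

Since $N\le A^H$, we always have $H\ge d/\log A$ and $\Lambda\ge2$. We write $\pi(x)$ for the terminating state distribution of a policy $\pi$, and $\mathrm{TV}(\pi,P)$ for its total variation distance to $P$.

### 2.2 Error amplification

A policy is *$\varepsilon$-accurate* if, on every transition,

$$e^{-\varepsilon}\pi^*(s'\mid s)\le\pi(s'\mid s)\le e^{\varepsilon}\pi^*(s'\mid s).$$

For example, the softmax policy of a Q-function that is uniformly within $\varepsilon/2$ of the optimal soft Q-function is $\varepsilon$-accurate. The errors may be correlated in any way. The *amplification* of an environment is

$$\kappa=\sup\big\{\mathrm{TV}(\pi,P)/\varepsilon\;:\;\mathcal E\text{ an energy},\ \varepsilon>0,\ \pi\text{ an }\varepsilon\text{-accurate policy}\big\}.$$

By Hoeffding's lemma, each step contributes at most $\varepsilon^2/2$ to the KL divergence between the trajectory distributions. Pinsker's inequality then gives the usual bound

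$$\kappa\le\tfrac12\sqrt H.\tag{2}$$

This argument compares whole trajectories. In a multi-path environment, errors might change which trajectory is followed and have little effect on which object is generated.

## 3 Reducing amplification with multiple paths

### 3.1 The hashing environment

Identify $\mathcal X$ with a subset of $\mathbb F_q^n$, where $q\ge\max(4,n)$ is a prime power. We generate an object by imposing linear equations on it until one solution remains. For $1\le k\le n$ and $a,b\in\mathbb F_{q^4}$, define a linear form on $\mathbb F_q^k$ by

$$\phi_{a,b}(z)=\mathrm{Tr}\Big(b\sum_{i=1}^kz_ia^{i-1}\Big),$$

where $\mathrm{Tr}:\mathbb F_{q^4}\to\mathbb F_q$ is the trace. This is the powering construction of Alon et al. (1992). Let $\Phi_k$ be the list of the nonzero forms among these, indexed by $(a,b)$.

A state $v$ at depth $t$ is a sequence of $t$ equations. It defines an affine subspace $W_v$ of dimension $n-t$, with the free variables of its reduced echelon form as coordinates. For $t<n$, an action chooses $\phi\in\Phi_{n-t}$ and $y\in\mathbb F_q$, and appends the equation $\phi=y$ in these coordinates. States whose subspace misses $\mathcal X$ are deleted. A state at depth $n$ has $W_v=\{x\}$ and leads to $x$, which leads to $s_f$. We take $P_B$ uniform.

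Every object has $\prod_k|\Phi_k|$ trajectories, so the reward correction is constant and can be dropped. This is an environment with an equal number of trajectories in the sense of Deleu et al. (2024, Section 6).

**Theorem 3.1.** *The hashing environment has at most $q^9$ actions and horizon $n+2$. For every energy and every $\varepsilon>0$, every $\varepsilon$-accurate policy satisfies*

$$\mathrm{TV}(\pi,P)\le25\,\varepsilon.$$

The proof is in Appendix B.1. Taking $q$ to be a power of two in $[d,2d)$ gives $O(d^9)$ actions and horizon $O(d/\log d)$.

The proof distinguishes two phases. While the target restricted to $W_v$ is spread out, a typical new equation barely changes the probability of any fixed event, so small errors cannot steer towards that event. Once an object has noticeable conditional probability, a few more equations either eliminate it or isolate it. Only those few steps matter, although their position along the trajectory depends on the energy.

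### 3.2 Environments with few trajectories

A large number of paths is necessary for this behavior, even when the target is uniform.

**Proposition 3.2.** *Consider an $(A,H)$-environment with $M$ complete trajectories per object on average. For the uniform target and every $0<\varepsilon\le1$, some $\varepsilon$-accurate policy satisfies*

$$\mathrm{TV}(\pi,P)\ge1-N^{-1/4}-\sqrt M\exp\Big(-\frac{\varepsilon^2d}{2048\,\Lambda}\Big).$$

*Consequently, $\kappa\ge\frac1{128}\sqrt{d/(\Lambda\log(16M))}$.*

The proof is in Appendix C.1. When $A$ and $H$ are polynomial in $d$, bounded amplification thus requires $\exp(\Omega(d/\log d))$ trajectories per object. The hashing environment uses $\exp(O(d))$.

### 3.3 Optimal amplification

One might expect Theorem 3.1 to hold with two actions and horizon $O(d)$. This is impossible, however many paths are used.

**Proposition 3.3.** *Every $(A,H)$-environment satisfies*

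$$\kappa\ge\max\Big\{\frac14,\ \frac{\log d}{350\,\Lambda}\Big\}.$$

The proof is in Appendix C.2. The hard targets are heavy-tailed, with their mass shared among about $d$ scales of probability. Informally, an object starts to stand out when its conditional probability is about $1/d$. It is then exposed to errors for the $(\log d)/\Lambda$ effective decisions it needs to become dominant.

Both lower bounds are tight as soon as the horizon exceeds its minimum by a constant factor.

**Theorem 3.4.** *There is an absolute constant $C_0$ such that, for all $A\ge2$ and $H\ge C_0(1+d/\log A)$,*

$$\inf_{(A,H)\text{-trees}}\kappa=\Theta\Big(1+\sqrt{\frac d\Lambda}\Big),\qquad\inf_{(A,H)\text{-environments}}\kappa=\Theta\Big(1+\frac{\log d}{\Lambda}\Big).$$

*The implied constants are absolute, and explicit environments attain both upper bounds.*

The lower bounds follow from Propositions 3.2 and 3.3. The constructions are in Appendices B.2 and B.3. Table 1 lists three regimes.

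| Actions | Horizon | Best tree | Best environment |
|---|---|---|---|
| $2$ | $Cd$ | $\Theta(\sqrt d)$ | $\Theta(\log d)$ |
| $2$ | $d^{1+a}$ | $\Theta(\sqrt{d/\log d})$ | $\Theta(1)$ |
| $d^{a}$ | $Cd/\log d$ | $\Theta(\sqrt{d/\log d})$ | $\Theta(1)$ |

*Table 1: Optimal amplification as $d\to\infty$, for fixed $a>0$ and a sufficiently large constant $C$.*

### 3.4 Bellman residuals

So far, error has meant distance to the optimal policy. Soft Q-Learning instead minimizes the residual

$$\Delta(s,s')=Q(s,s')-r(s,s')-V(s'),$$

where $r$ is the corrected reward, $V(s')=\log\sum_{s''}e^{Q(s',s'')}$ and $V(s_f)=0$. This is also the Detailed Balance residual of GFlowNets (Deleu et al., 2024, Appendix B.2). Let $\kappa_{\rm res}$ be the supremum of $\mathrm{TV}(\pi,P)/\|\Delta\|_\infty$ over energies and Q-functions with $\Delta\neq0$, where $\pi$ is the softmax policy of $Q$.

**Proposition 3.5.** *Every $(A,H)$-environment satisfies $\kappa_{\rm res}\ge d/(8\Lambda)$.*

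The proof is in Appendix C.3. With $A$ and $H$ polynomial in $d$, multiple paths can therefore remove the accumulation of errors during sampling, but not their accumulation through Bellman backups.

## 4 Related Work

**Errors in sequential samplers.** Silva et al. (2025), Hu et al. (2026) and Brunswic (2026) relate the sampling error of a GFlowNet to its violations of the balance conditions on a given graph. Shen et al. (2023) study how the distribution over paths affects generalization, and da Silva et al. (2026) study samplers that remember their path. Here the graph itself is optimized. Rohatgi et al. (2025) exhibit error $\Omega(\min(1,\varepsilon\sqrt H))$ for value-guided autoregressive generation, and Proposition 3.2 gives a lower bound of this kind for every tree. They avoid amplification by backtracking, following Sinclair and Jerrum (1989). With exact terminal rewards, backtracking reaches arbitrary accuracy, but it requires value estimates and a longer random walk. Theorem 3.1 concerns one unmodified forward pass of the policy.

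**Sampling by hashing.** Random linear constraints are a classical tool for sampling (Bellare et al., 2000), including from weighted distributions (Ermon et al., 2013; Chakraborty et al., 2014). These algorithms draw hash functions with unbiased coins and query an oracle about the resulting cells. In our setting, the choice of every equation is itself subject to error. Our analysis uses the computation behind the leftover hash lemma (Impagliazzo et al., 1989) and the idea of isolation (Valiant and Vazirani, 1986).

**Imperfect randomness.** When $\pi^*$ tosses fair coins, an $\varepsilon$-accurate policy is a source in the sense of Santha and Vazirani (1986). The bound $\kappa\ge1/4$ is a version of their impossibility result. The closest precedent for Theorem 3.1 is the work of Doron et al. (2023), extended by Goodman et al. (2024). They deterministically condense such sources into outputs that are close to having a constant entropy gap. This is a form of non-accumulation relative to the uniform distribution, and it allows much weaker sources than ours. Our problem requires one environment to serve all targets, which is where the $\log\log N$ lower bound comes from.

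## 5 Example: discrete factor graphs

Deleu et al. (2024, Section 5.1) obtain a multi-path environment by assigning the variables of a factor graph in any order. With $n$ binary variables, it has $A=2n$ and $H=n+1$.

Take $P_B$ and the target to be uniform. Consider the policy that picks an unassigned variable uniformly and sets it to one with probability $1/2+\varepsilon/4$. It is $\varepsilon$-accurate for $\varepsilon\le1$. Its output is a product distribution, and by the central limit theorem its distance to the target stays bounded away from zero when $\varepsilon=n^{-1/2}$. Together with (2), this gives $\kappa=\Theta(\sqrt n)$, despite the $n!$ paths to each object.

With the same horizon and number of actions, Theorem 3.4 gives $\Theta(\sqrt{n/\log n})$ for the best tree and $\Theta(1)$ for the best environment. Having many paths is thus necessary but not sufficient.

## 6 Discussion

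**Robustness & learnability.** Our results compare environments at equal policy accuracy, and say nothing about the cost of reaching that accuracy. In the hashing environment, the optimal policy involves sums of Gibbs weights over affine subspaces. These may be much harder to learn than the conditionals of a factor graph, and natural intermediate rewards are lost.

**Scope of the bounds.** The upper bounds assume accuracy on every transition. Proposition 3.2 holds at fixed $\varepsilon$, whereas Propositions 3.3 and 3.5 are proved by letting $\varepsilon\to0$. These two also use the fact that $P_B$ is fixed before the energy, so they do not cover a learned backward policy.

## 7 Conclusion & Future work

The multiple paths that make a reward correction necessary can also protect a sampler against the errors of its policy. With two actions and logarithmic horizon, they reduce the optimal amplification from $\sqrt{\log N}$ to $\log\log N$. With polylogarithmically many actions, they reduce it to a constant. The exact dependence on the number of paths remains open. It would also be useful to find, for structured families of energies, environments with small amplification whose optimal policies are easy to represent.

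# Supplementary Material

## A Sensitivity of the terminating state distribution

We work on the tree of trajectory prefixes, and write $v\to v'$ when $v'$ extends $v$ by one transition. Let $\mu_v$ be the law of the generated object under $\pi^*$, given the prefix $v$. For $T\subseteq\mathcal X$, define

$$c_T(v)=\sum_{v':\,v\to v'}\pi^*(v'\mid v)\,\big|\mu_{v'}(T)-\mu_v(T)\big|.$$

**Lemma A.1.** *Fix an energy and a set $T\subseteq\mathcal X$.*

*(i) If $\pi$ is $\varepsilon$-accurate and $v_0=v,v_1,\dots$ is a run of $\pi$ from $v$, then*

$$|\pi(T\mid v)-\mu_v(T)|\le(e^\varepsilon-1)\,\mathbb E_\pi\sum_tc_T(v_t).$$

*(ii) For runs from the initial state, $\kappa\ge\frac12\,\mathbb E_{\pi^*}\sum_tc_T(v_t)$.*

*(iii) We have $\kappa\ge\frac14$ and $\kappa\ge\frac14\sum_{v\to v'}\pi^*(v')\|\mu_{v'}-\mu_v\|_\infty$.*

*Proof.* Under $\pi^*$, the process $\mu_{v_t}(T)$ is a martingale that ends at $\mathbf 1_T(x)$. Telescoping, as in the performance difference lemma (Kakade and Langford, 2002), gives

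$$\pi(T\mid v)-\mu_v(T)=\mathbb E_\pi\sum_t\sum_{v'}\big(\pi(v'\mid v_t)-\pi^*(v'\mid v_t)\big)\big(\mu_{v'}(T)-\mu_{v_t}(T)\big).\tag{3}$$

Since $|\pi-\pi^*|\le(e^\varepsilon-1)\pi^*$, this proves (i).

Because $\pi^*$ is Markov, the sign $\sigma$ of $\mu_{v'}(T)-\mu_v(T)$ depends only on the last transition of $v'$. The policy proportional to $\pi^*e^{\varepsilon\sigma/2}$ is therefore Markov and $\varepsilon$-accurate. For this policy, (3) equals $\frac\varepsilon2\mathbb E_{\pi^*}\sum_tc_T(v_t)+O(\varepsilon^2)$. Letting $\varepsilon\to0$ proves (ii).

By the triangle inequality, $\mathbb E_{\pi^*}\sum_tc_T(v_t)\ge\mathbb E_P|\mathbf 1_T-P(T)|$. A target and a set with $P(T)=1/2$ give $\kappa\ge1/4$.

Finally, average (ii) over a uniformly random subset $T$. If a vector $z$ sums to zero, then $z(T)=\frac12\sum_x\xi_xz(x)$ for independent uniform signs $\xi_x$. Conditioning on one sign and using Jensen's inequality gives $\mathbb E|z(T)|\ge\frac12\|z\|_\infty$. Apply this to $z=\mu_{v'}-\mu_v$. ∎

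## B Upper bounds

### B.1 The hashing environment

*Proof of Theorem 3.1.* The claim is trivial for $\varepsilon>1/25$, so assume $\varepsilon\le1/25$.

Let $z\in\mathbb F_q^k$ be nonzero. The polynomial $\sum_iz_ia^{i-1}$ has fewer than $k\le q$ roots among the $q^4$ values of $a$. For any other $a$ and uniform $b$, the value $\phi_{a,b}(z)$ is uniform in $\mathbb F_q$. Discarding the zero forms can only lower the probability of vanishing. Hence, for uniform $\phi\in\Phi_k$,

$$\Pr[\phi(z)=0]\le\gamma:=q^{-1}+q^{-3}.\tag{4}$$

By (1), an optimal trajectory is obtained by drawing $x\sim P$, drawing each form uniformly, and setting $y=\phi(x)$. In particular, $\mu_v=P(\cdot\mid W_v)$. Call $x$ *heavy* at $v$ if $\mu_v(x)\ge q^{-3}$, and let

$$h(v)=\sum_{x\text{ heavy at }v}\mu_v(x)\big(1-\mu_v(x)\big).$$

**Step 1: $c_T(v)\le2h(v)+3/q$.** Let $g(x)=\mu_v(x)(\mathbf 1_T(x)-\mu_v(T))$. Then

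$$c_T(v)=\mathbb E_\phi\sum_y\Big|\sum_{x:\phi(x)=y}g(x)\Big|,\qquad\sum_xg(x)=0,\qquad|g(x)|\le\mu_v(x)(1-\mu_v(x)).\tag{5}$$

The heavy objects contribute at most $h(v)$ to $c_T(v)$. Let $g^+$ and $g^-$ be the positive and negative parts of $g$ on the other objects. Each $f\in\{g^+,g^-\}$ has $\|f\|_1\le1$ and $\|f\|_2^2\le q^{-3}$. Writing $f_\phi(y)=\sum_{\phi(x)=y}f(x)$ and using (4),

$$\mathbb E_\phi\sum_y\Big(f_\phi(y)-\frac{\|f\|_1}q\Big)^2\le\|f\|_2^2+\Big(\gamma-\frac1q\Big)\|f\|_1^2\le2q^{-3}.$$

By Cauchy–Schwarz, $\mathbb E_\phi\sum_y\big|f_\phi(y)-\|f\|_1/q\big|\le\sqrt2/q$. Since $g$ sums to zero, we also have $\big|\|g^+\|_1-\|g^-\|_1\big|\le h(v)$. The triangle inequality now gives $c_T(v)\le2h(v)+2\sqrt2/q$.

**Step 2: heavy objects are resolved quickly.** Let $x$ be heavy at $v$. Run $\pi$ from $v_0=v$ and set $Y_j=\mu_{v_j}(x)$. We claim that

$$S(v,x):=\mathbb E_\pi\sum_jY_j(1-Y_j)\le10\,\pi(x\mid v).\tag{6}$$

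Let $\mathbb E_x$ refer to a run of $\pi^*$ from $v$ conditioned on generating $x$. In such a run, each other object of the current subspace survives the next equation with probability at most $\gamma$. Since $1-Y_j\le P(W_{v_j}\setminus\{x\})/P(x)$ and $P(W_v)/P(x)\le q^3$,

$$\mathbb E_x[1-Y_j]\le\min(1,q^3\gamma^j).$$

A path of $j$ steps is at most $e^{\varepsilon j}$ times more likely under $\pi$ than under $\pi^*$. By Bayes' rule,

$$\mathbb E_\pi[Y_j(1-Y_j)]\le e^{\varepsilon j}\,\mathbb E_{\pi^*}[Y_j(1-Y_j)]=e^{\varepsilon j}\,Y_0\,\mathbb E_x[1-Y_j].$$

The terms $j\le3$ sum to at most $4.3Y_0$. Since $e^\varepsilon\gamma\le1.11/q$ and $q\ge4$, the other terms sum to at most $0.6Y_0$. Thus $S(v,x)\le5Y_0$.

For $T=\{x\}$, equation (5) gives $c_T(v_j)\le\|g\|_1=2Y_j(1-Y_j)$. Lemma A.1(i) then yields

$$\pi(x\mid v)\ge Y_0-2(e^\varepsilon-1)\cdot5Y_0\ge Y_0/2,$$

which proves (6).

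**Step 3: summing over objects.** Let $\mathcal V_x$ be the set of prefixes at which $x$ is heavy for the first time. A trajectory meets $\mathcal V_x$ at most once. For a run from the initial state, (6) therefore gives

$$\mathbb E_\pi\sum_th(v_t)\le\sum_x\sum_{v\in\mathcal V_x}\pi(v)S(v,x)\le10\sum_x\sum_{v\in\mathcal V_x}\pi(v)\pi(x\mid v)\le10\sum_x\pi(x)=10.$$

The last two transitions are forced and have $c_T=0$. By Step 1 and Lemma A.1(i), every $T$ satisfies

$$|\pi(T)-P(T)|\le(e^\varepsilon-1)(20+3n/q)\le23(e^\varepsilon-1)\le25\varepsilon.\qquad∎$$

### B.2 Arbitrary horizon and number of actions

A *protocol* is a finite rooted tree with, for each object, a randomized rule for walking from the root to a leaf, such that the leaf determines the object. Nodes that no object reaches are deleted. A protocol defines an environment: join each leaf to its object and each object to $s_f$, and let $P_B(\text{leaf}\mid x)$ be the probability of that leaf given $x$. This adds two forced transitions. The hashing environment has this form.

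A *spelling* of an alphabet is a protocol whose objects are its letters. Given a protocol in which the children of each node carry distinct letters, we *refine* it as follows. Whenever it selects a child, we spell the letter of that child with fresh randomness, and continue from the resulting leaf with a copy of the child's subtree.

**Lemma B.1.** *Suppose that, for every distribution $\nu$ on letters, every $\varepsilon$-accurate policy for the spelling outputs each $y$ with probability in $[e^{-\varepsilon'}\nu(y),e^{\varepsilon'}\nu(y)]$. Then every $\varepsilon$-accurate policy for the refined protocol has the same terminating state distribution as some $\varepsilon'$-accurate policy for the original.*

*Proof.* Given the current node $v$ of the original protocol, the past spellings carry no further information about the object. During the next spelling, the optimal policy is thus the one for the target $\nu=\pi^*(\cdot\mid v)$. Under the perturbed policy, the law of the next letter given the refined history is within a factor $e^{\pm\varepsilon'}$ of $\nu$. Averaging over the refined histories that correspond to $v$ preserves this bound. The averaged laws define a policy on the original tree with the same output distribution. ∎

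Spelling a letter by $j$ digits gives $\varepsilon'=j\varepsilon$. The next spelling is longer, but loses only a constant.

**Lemma B.2.** *An alphabet of $K$ letters has a binary spelling of depth $K(K+1)$ for which $\varepsilon'=12\varepsilon$, whenever $\varepsilon\le1/12$.*

*Proof.* Make $K+1$ passes through the list $1,\dots,K$, choosing at each position to stop or continue. To spell $y$, stop only at position $y$. Do so with probability $1/2$ in each of the first $K$ passes, and with probability one in the last. The stopping pass is $I=\min(G,K+1)$, where $G$ is geometric with mean two and independent of $y$.

In any of the first $K$ passes, the optimal policy at position $z$ satisfies

$$\frac{\pi^*(\text{stop})}{\pi^*(\text{continue})}=\frac{\nu(z)/2}{1-\frac12\sum_{y\le z}\nu(y)}\le\nu(z).$$

Hence $\pi(\text{continue})/\pi^*(\text{continue})$ differs from one by at most $(e^\varepsilon-1)\nu(z)$, and its logarithm is at most $2\varepsilon\nu(z)$ in absolute value. The continuations in one such pass therefore change the log-probability of a path by at most $2\varepsilon$. A stop changes it by at most $\varepsilon$, and the whole last pass by at most $K\varepsilon$. The total change is at most $3\varepsilon I$. For $\nu(y)>0$, it follows that

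$$e^{-6\varepsilon}\le\mathbb Ee^{-3\varepsilon G}\le\frac{\pi(y)}{\nu(y)}\le\mathbb Ee^{3\varepsilon G}=\frac1{2e^{-3\varepsilon}-1}\le\frac1{1-6\varepsilon}\le e^{12\varepsilon}.\qquad∎$$

*Proof of the multi-path upper bound in Theorem 3.4.* Fix an integer $K\ge2$. Let $q$ be the least power of two with $q\ge\max(d,K)$, and let $n=\lceil d/\log q\rceil\le q$. Spell each action of the hashing environment with

$$j=\lceil9\log q/\log K\rceil=O(1+\log d/\log K)$$

digits in base $K$. By Theorem 3.1 and Lemma B.1, the result has $\kappa\le25j$. It has $K$ actions and horizon $nj+2\le C_1(1+d/\log K)$, for an absolute constant $C_1$.

Refining once more with Lemma B.2 gives two actions and horizon at most $C_2dK^2$, for an absolute constant $C_2$. This environment has $\kappa\le300j$, since the range $\varepsilon>1/12$ is covered by $\mathrm{TV}\le1$.

Take $C_0\ge C_1$ and

$$K=\max\Big\{A,\ \big\lfloor\sqrt{H/(C_2d)}\big\rfloor\Big\}.\tag{7}$$

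If $K=A$, the first construction is an $(A,H)$-environment. Otherwise, the second one is. In both cases $A\le K$ and $H/d\le C_2(K+1)^2$, so $\Lambda=O(\log K)$. Hence $\kappa=O(1+\log d/\Lambda)$. ∎

### B.3 Trees

*Proof of the tree upper bound in Theorem 3.4.* Take $K$ as in (7), and encode the objects by $m=\lceil d/\log K\rceil=O(1+d/\Lambda)$ digits in base $K$. If $K=A$, generate one digit per step. Then (2) gives $\kappa=O(\sqrt m)$.

Otherwise, generate each digit by a single pass through the list $1,\dots,K$ that stops at its value. Since $m\le nj$, each of these trees is no deeper than the corresponding environment of Appendix B.2.

Consider a state where $\pi^*$ stops with probability $p\in(0,1)$ and $\pi$ stops with probability $p'$. Accuracy gives $|p-p'|\le(e^\varepsilon-1)\min(p,1-p)$. For $\varepsilon\le1$, the divergence $\mathrm{KL}(\pi^*\|\pi)$ at this state is at most

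$$\frac{(p-p')^2}{p'(1-p')}=O(\varepsilon^2p).$$

Forced transitions contribute zero. Under $\pi^*$, the expected sum of the stopping probabilities equals the expected number of stops, which is $m$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\pi,P)=O(\varepsilon\sqrt m)$. The range $\varepsilon>1$ is trivial. ∎

## C Lower bounds

### C.1 Environments with few trajectories

*Proof of Proposition 3.2.* Let $P$ be uniform. At each state, designate a most likely child under $\pi^*$ as the *default*. Set $k=d/(4\Lambda)\le AH$, and call a complete trajectory *simple* if it has at most $k$ non-default transitions.

A trajectory is determined by the times and choices of its non-default transitions. As in the rank bound of Ehrenfeucht and Haussler (1989), the number of simple trajectories is at most

$$\sum_{i\le k}\binom HiA^i\le\Big(\frac{eAH}k\Big)^k=\exp\big(k(\Lambda+\log(4\Lambda))\big)\le N^{3/4}.$$

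Each trajectory has $\pi^*(\tau)\le1/N$ by (1), so the simple ones have total probability at most $N^{-1/4}$.

At each state $s$, choose a set $G_s$ of children. If the default has probability at least $1/4$, let $G_s$ contain only the default. Otherwise, add children until the probability of $G_s$ lies in $[1/4,1/2]$. The function

$$g(s,s')=\mathbf 1[s'\in G_s]-\pi^*(G_s\mid s)$$

has mean zero under $\pi^*(\cdot\mid s)$. It satisfies $|g|\le1$ everywhere and $|g|\ge1/4$ on non-default transitions.

For independent uniform signs $\xi_s$, the policy

$$\pi_\xi(s'\mid s)=\pi^*(s'\mid s)\big(1+\tfrac\varepsilon2\xi_sg(s,s')\big)$$

is $\varepsilon$-accurate. A trajectory visits distinct states, so $\mathbb E_\xi\pi_\xi(\tau)=\pi^*(\tau)$. Moreover, $\frac12(\sqrt{1+z}+\sqrt{1-z})\le e^{-z^2/8}$ for $|z|\le1$. Every trajectory that is not simple therefore satisfies

$$\mathbb E_\xi\sqrt{\pi_\xi(\tau)}\le\sqrt{\pi^*(\tau)}\;e^{-\varepsilon^2k/512}.$$

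For every choice of signs,

$$1-\mathrm{TV}(\pi_\xi,P)=\sum_x\min\big(\pi_\xi(x),1/N\big)\le\sum_{\tau\text{ simple}}\pi_\xi(\tau)+\sum_{\tau\text{ not simple}}\sqrt{\pi_\xi(\tau)/N}.$$

There are $MN$ trajectories, so $\sum_\tau\sqrt{\pi^*(\tau)/N}\le\sqrt M$ by Cauchy–Schwarz. The expectation of the right side is thus at most $N^{-1/4}+\sqrt Me^{-\varepsilon^2k/512}$. Some choice of signs gives the first claim.

For the second, take $\varepsilon^2=1024\,\Lambda\log(16M)/d$. If $\varepsilon\le1$, the first claim and $N\ge256$ give $\mathrm{TV}\ge1/2$. If $\varepsilon>1$, use $\kappa\ge1/4$. In both cases $\kappa\ge1/(4\varepsilon)$. ∎

### C.2 Arbitrary environments

For a prefix $v$, let $L_v(x)$ be the probability that $\tau\sim P_B(\cdot\mid x)$ begins with $v$. Put $\ell_v=\sum_xL_v(x)$ and $u_v=L_v/\ell_v$. Under the uniform target, $v$ is reached with probability $\ell_v/N$, and $u_v$ is the conditional law of the object.

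For $v\to v'$, let $p_{v'}(x)=L_{v'}(x)/L_v(x)$ and $\bar p_{v'}=\ell_{v'}/\ell_v$. Here and below, $x$ ranges over the support of $L_v$. Define

$$\delta_v=\frac12\sum_{v':\,v\to v'}\sum_xu_v(x)\,|p_{v'}(x)-\bar p_{v'}|,\qquad D=\sum_v\frac{\ell_v}N\,\delta_v.$$

Sums over $v$ run over incomplete prefixes, so $\sum_v\ell_v/N\le H$.

**Lemma C.1.** $D\ge d/(2\Lambda)$.

*Proof.* Under the uniform target, let $I_v$ be the mutual information between the object $x$ and the next action $a$, given the prefix $v$. The trajectory determines the object, so the chain rule gives $d=\sum_v(\ell_v/N)I_v$.

We bound $I_v$ by a coupling argument in the manner of Zhang (2007). For each $x$, couple $a$ maximally with an action $a'$ of law $\bar p$. Then $a'$ is independent of $x$, and $\Pr[a\ne a']=\delta_v$. By Fano's inequality, with $\mathcal H$ denoting entropy,

$$I_v\le I(x;a,a')=I(x;a\mid a')\le\mathcal H(a\mid a')\le\delta_v\log(eA/\delta_v).$$

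Concavity gives $d\le D\log(eAH/D)$. The ratio $R=d/D$ thus satisfies $R\le\Lambda+\log R\le\Lambda+R/2$. ∎

*Proof of Proposition 3.3.* Since $\kappa\ge1/4$ by Lemma A.1, we may assume $\Lambda\le\log d$. Then $AH\le d^2$.

**Step 1: a random energy.** Let $\Pi$ be a Poisson process on $\mathcal X\times[1,dN^2]$, with intensity $t^{-2}\,\mathrm dt$ for each object. Set

$$w(x)=d+\sum_{t:(x,t)\in\Pi}t,\qquad Z=\sum_xw(x),\qquad P=w/Z.$$

Then $\mathbb EZ=N(d+\log(dN^2))\le4Nd$. Let $F_v=\sum_xw(x)L_v(x)$, so that

$$F_v\ge d\,\ell_v,\qquad\pi^*(v)=F_v/Z,\qquad\mu_v=wL_v/F_v.$$

For $v\to v'$, put $\rho=F_{v'}/F_v$ and

$$Y_{v'}=F_{v'}\|\mu_{v'}-\mu_v\|_\infty=\max_x\,w(x)L_v(x)\,|p_{v'}(x)-\rho|.$$

Lemma A.1(iii) gives $4\kappa Z\ge\sum_{v\to v'}Y_{v'}$ for every realization. Taking expectations,

$$16\,\kappa Nd\ge\sum_{v\to v'}\mathbb EY_{v'}.\tag{8}$$

**Step 2: one transition.** Fix $v\to v'$, and call a point $(x,t)$ *large* if $t\,u_v(x)\ge1$. The number of large points is Poisson with mean at most $\sum_xu_v(x)=1$. The event $E$ that there are none therefore has probability at least $1/e$.

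Let $\mathcal X_v=\{x:u_v(x)\ge N^{-2}\}$. For $x\in\mathcal X_v$, the interval $J_x=[1/u_v(x),\,d/u_v(x)]$ lies in $[1,dN^2]$.

The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that, for a Poisson process with intensity $\lambda$ and any nonnegative measurable $f$,

$$\mathbb E\sum_{z\in\Pi}f(z,\Pi)=\int\mathbb Ef(z,\Pi\cup\{z\})\,\lambda(\mathrm dz).$$

Apply it to $Y_{v'}$ times the indicator that $z$ is the only large point. At most one point has this property, so

$$\mathbb EY_{v'}\ge\sum_{x\in\mathcal X_v}\int_{J_x}\mathbb E\big[\mathbf 1_E\,Y_{v'}(\Pi\cup\{(x,t)\})\big]\frac{\mathrm dt}{t^2}.$$

For $t\in J_x$ we have $tL_v(x)\le d\,\ell_v\le F_v$. Adding the point $(x,t)$ multiplies $p_{v'}(x)-\rho$ by $F_v/(F_v+tL_v(x))\ge1/2$, and makes $w(x)\ge t$. Therefore

$$Y_{v'}(\Pi\cup\{(x,t)\})\ge\tfrac12\,t\,L_v(x)\,|p_{v'}(x)-\rho|,$$

where $\rho$ is computed from $\Pi$ and does not depend on $(x,t)$. Since $\int_{J_x}\mathrm dt/t=\log d$,

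$$\mathbb EY_{v'}\ge\frac{\ell_v\log d}2\,\mathbb E\Big[\mathbf 1_E\sum_{x\in\mathcal X_v}u_v(x)|p_{v'}(x)-\rho|\Big].\tag{9}$$

**Step 3: summing over transitions.** The mean of $p_{v'}$ under $u_v$ is $\bar p_{v'}$, and the objects outside $\mathcal X_v$ have $u_v$-mass at most $1/N$. For every $\rho\in[0,1]$, the triangle inequality thus gives

$$\sum_{x\in\mathcal X_v}u_v(x)|p_{v'}(x)-\rho|\ge\frac12\sum_xu_v(x)|p_{v'}(x)-\bar p_{v'}|-\frac1N.$$

The left side is also nonnegative, and $\Pr(E)\ge1/e$. Summing (9) over all transitions, we obtain

$$\sum_{v\to v'}\mathbb EY_{v'}\ge\frac{\log d}{2e}\sum_v\ell_v\Big(\delta_v-\frac AN\Big)\ge\frac{N\log d}{2e}\Big(D-\frac{AH}N\Big).$$

Here $AH/N\le d^2e^{-d}\le d/(4\log d)\le d/(4\Lambda)$. By Lemma C.1, the last parenthesis is at least $d/(4\Lambda)$. Substituting into (8) gives $\kappa\ge(\log d)/(128e\Lambda)$, and $128e<350$. ∎

### C.3 Bellman residuals

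*Proof of Proposition 3.5.* Let $\nu_x(s,s')$ be the probability that $\tau\sim P_B(\cdot\mid x)$ uses the transition $s\to s'$, and let $\nu_x(s)=\sum_{s'}\nu_x(s,s')$. Write $\bar\nu$ for the average of $\nu_x$ over objects, and $\bar p(s'\mid s)=\bar\nu(s,s')/\bar\nu(s)$. Norms below are taken over transitions.

By the Markov property, $p_{v'}(x)$ and $\bar p_{v'}$ depend on $v'$ only through its last transition. Grouping prefixes by their last state,

$$2D=\frac1N\sum_x\sum_{s\to s'}\big|\nu_x(s,s')-\nu_x(s)\bar p(s'\mid s)\big|\le\frac2N\sum_x\|\nu_x-\bar\nu\|_1.$$

By convexity, some pair of objects $x,y$ has $\|\nu_x-\nu_y\|_1\ge D$.

Set $\Delta=\varepsilon\,\mathrm{sign}(\nu_x-\nu_y)$, and let $Q$ be the optimal soft Q-function for the reward $r+\Delta$. Its residual for the reward $r$ is $\Delta$. Its policy generates each object $z$ with probability proportional to

$$P(z)\;\mathbb E_{\tau\sim P_B(\cdot\mid z)}\exp\Big(\sum_{(s,s')\in\tau}\Delta(s,s')\Big).$$

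Let $P$ tend to the uniform distribution on $\{x,y\}$. In the limit,

$$\pi(x)=\tfrac12+\tfrac\varepsilon4\|\nu_x-\nu_y\|_1+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ and applying Lemma C.1 gives $\kappa_{\rm res}\ge D/4\ge d/(8\Lambda)$. ∎
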